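# The Order–Margin Trade-Off for Tuning Regulators with Many Harmonics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single-gain tuning regulator of Chen and Simpson-Porco has minimal order, is computed from frequency response samples, and has a stability margin proportional to its gain while that gain is small. We determine how large this margin can be made, and how much a larger controller would add. Fix a stable finite-dimensional MIMO plant that is non-resonant at the disturbance frequencies, and let $\rho\ge1$ be the smallest relative degree of its entries. For a constant disturbance plus $\ell$ harmonics, consider strictly proper LTI regulators with $p<\lceil\rho/2\rceil$ states beyond the internal model. Their best margin is of order $\ell^{-(2(\lceil\rho/2\rceil-p)-1)}$ as $\ell\to\infty$, with plant-dependent constants. The upper bound holds even with full knowledge of the plant. It is attained, up to a constant, by a single-gain regulator computed from exact samples. On diagonal plants, the usual choice of gains can miss the optimum by an arbitrarily large power of $\ell$.

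## I. Introduction

A tuning regulator rejects constant and sinusoidal disturbances acting on a stable plant, using little more than the plant's frequency response at the disturbance frequencies. Davison's original design [2] closes one loop per frequency. The single-gain tuning regulator (SGTR) of Chen and Simpson-Porco [1] closes them all at once with one scalar gain $\epsilon$, and guarantees a margin proportional to $\epsilon$ on some interval $(0,\epsilon^\star)$. Related single-gain controllers for infinite-dimensional plants appear in [4]–[6], and the operator framework of [1] is extended in [7].

This guarantee does not say how large $\epsilon^\star$ is, so it does not measure what the simple design gives up. The authors of [1] propose the trade-off between complexity and performance as a subject for further study. A designer could improve on the SGTR by identifying a full model, by tuning every gain separately, or by adding states. We ask what each of these is worth when there are many disturbance frequencies, as in the rejection of a periodic signal.

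Some deterioration is expected. An ideal repetitive controller, which contains all harmonics, cannot exponentially stabilize a strictly proper plant [8]. Nonuniform decay rates for infinite internal models are derived in [9], and domains of attraction uniform in the number of oscillators are obtained in [10]. For fixed-order control, the optimal root abscissa under one affine constraint on the characteristic polynomial is found in [11]. To our knowledge, the optimal margin has not been determined as a function of the number of harmonics and the controller order.

*Contributions:* Fix a stable, non-resonant plant with smallest relative degree $\rho\geq1$, and put $h=\lceil\rho/2\rceil$. Take $\ell$ frequencies whose gaps are bounded above and below. We prove that the best margin $\beta_p(\ell)$ of a strictly proper LTI regulator with $p$ extra states satisfies

$$\beta_p(\ell)\asymp \ell^{-(2(h-p)-1)},\qquad 0\le p<h,\quad \ell\to\infty. \tag{1}$$

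The upper bound (Theorem 1) allows any gains and any extra dynamics. The matching design (Theorem 2) uses exact samples and one gain, and its output sensitivity is bounded uniformly in $\ell$. In this range, a full model and free tuning are therefore worth only a constant factor, while each extra state is worth a factor $\ell^2$. With $h$ extra states the design achieves a margin of at least a constant times $1/\log\ell$.

The exponent in (1) is set by the *smallest* relative degree. For diagonal plants, the particular gains recommended in [1] are limited by the *largest* one (Proposition 1). Reaching the optimum can thus require coupling the channels of a plant that is already decoupled.

Two classical ideas enter the proofs. The upper bound uses a truncated form of Hermite's root-location method [12]. The design shares damping between channels through a skew-symmetric matrix, as in stabilization by rotation [13].

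*Notation:* The symbols $M^{\mathsf T}$, $M^*$, $M^\dagger$, $\sigma_{\min}(M)$ and $\alpha(M)$ denote the transpose, conjugate transpose, pseudoinverse, least singular value and spectral abscissa. Norms are Euclidean or induced. Constants implied by $\mathcal O$, $\lesssim$ and $\asymp$ may depend on the plant and the frequency sequence. They never depend on $\ell$, $\epsilon$, $k$, $s$ or the controller, and such estimates are asserted for all sufficiently large $\ell$. Unless indicated otherwise, $\sum_k$ runs over $|k|\le\ell$.

## II. Review: Tuning Regulators

### A. General Problem Formulation

The plant is

$$\dot x=Ax+Bu+B_dd,\qquad e=Cx+Du+D_dd,$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $e\in\mathbb R^r$ and $r\le m$. Write $\hat P(s)=C(sI-A)^{-1}B+D$. Fix frequencies $0=\omega_0<\omega_1<\cdots$ and set $\omega_{-k}=-\omega_k$, $\lambda_k=\mathrm j\omega_k$. The signal $d$ is generated by an exosystem with minimal polynomial

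$$\mu(s)=\prod_{|k|\le\ell}(s-\lambda_k),\qquad q=\deg\mu=2\ell+1.$$

We assume throughout:

- **(A1)** $A$ is Hurwitz.
- **(A2)** The gaps $\omega_{k+1}-\omega_k$ lie between two positive constants.
- **(A3)** $\operatorname{rank}\hat P(\lambda_k)=r$ for every $k$.

Assumptions (A1) and (A3) are those of [1], imposed for every $\ell$. Assumption (A2) covers harmonics $\omega_k=k\omega_1$. It implies that the top frequency $\Omega=\omega_\ell$ satisfies $\Omega\asymp\ell$, and we take $\ell$ large enough that $\Omega\ge1$. No minimum-phase condition is needed.

Two integers describe the plant at high frequency. The first is the integer $\rho\ge0$ for which

$$P_\infty=\lim_{s\to\infty}s^\rho\hat P(s)$$

is finite and nonzero. For the second, consider the real rational right inverse

$$\hat P^{\mathrm R}(s)=\hat P(-s)^{\mathsf T}\big(\hat P(s)\hat P(-s)^{\mathsf T}\big)^{-1}.$$

By (A3), it is finite at each $\lambda_k$ and equals $\hat P(\lambda_k)^\dagger$ there. Define $\bar\rho\ge\rho$ by $\|\hat P^{\mathrm R}(s)\|\asymp|s|^{\bar\rho}$ as $s\to\infty$. For a diagonal plant, $\rho$ and $\bar\rho$ are the smallest and largest relative degrees. Put $h=\lceil\rho/2\rceil$ and $\bar h=\lceil\bar\rho/2\rceil$.

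For large $\ell$, both integers can be read from the last sample. They are the integers nearest to $-\log\|\hat P(\lambda_\ell)\|/\log\Omega$ and $\log\|\hat P(\lambda_\ell)^\dagger\|/\log\Omega$.

### B. The Single-Gain Tuning Regulator

The SGTR is

$$\dot\eta=\Phi\eta+Ge,\qquad u=-F(\epsilon)\eta, \tag{2}$$

where $\eta\in\mathbb R^{rq}$. The pair $(\Phi,G)$ consists of $r$ integrators in parallel with the oscillators

$$\left(\begin{bmatrix}0&1\\-\omega_k^2&0\end{bmatrix}\otimes I_r,\ \begin{bmatrix}0\\1\end{bmatrix}\otimes I_r\right),\qquad k=1,\dots,\ell.$$

We describe a gain $F$ by its residues:

$$F(sI-\Phi)^{-1}G=\sum_k\frac{R_k}{s-\lambda_k},\qquad R_{-k}=\overline{R_k}.$$

Every such family of residues is realized by

$$F=\begin{bmatrix}R_0&-2\omega_1\operatorname{Im}R_1&2\operatorname{Re}R_1&\cdots&-2\omega_\ell\operatorname{Im}R_\ell&2\operatorname{Re}R_\ell\end{bmatrix}. \tag{3}$$

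The procedure of [1] first selects a stabilizing gain $Z(\epsilon)$ for $(\Phi,G)$. It then chooses $F(\epsilon)$ so that $\hat P(\lambda_k)R_k$ is the residue of $Z(\epsilon)(sI-\Phi)^{-1}G$ at $\lambda_k$; see [1, Thm. 2]. The choice recommended and used there is $Z(\epsilon)=z(\epsilon)\otimes I_r$, which makes every $\hat P(\lambda_k)R_k$ a scalar multiple of $I_r$. We call any gain with this last property *decoupling*.

## III. The Order–Margin Trade-Off

### A. Problem Statement

**Definition 1 (Regulator with $p$ extra states).** A regulator with $p$ extra states is a real system

$$\dot\xi=A_c\xi+B_ce,\qquad u=-C_c\xi$$

of order $rq+p$ such that $\mu^r$ divides $\det(sI-A_c)$. Its *margin* is $-\alpha(\mathcal A)$, where $\mathcal A$ is the closed-loop system matrix.

By the internal model principle [3], robust regulation forces the divisibility condition. The SGTR has $p=0$. With $\hat K(s)=C_c(sI-A_c)^{-1}B_c$, the closed-loop characteristic polynomial is

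$$\chi(s)=\det(sI-A)\,\det(sI-A_c)\,\det\big(I_r+\hat P(s)\hat K(s)\big). \tag{4}$$

**Problem 1 (Order–margin trade-off).** Let $\beta_p(\ell)$ be the supremum of the margin over all regulators with $p$ extra states. Find its order as $\ell\to\infty$, and attain that order with one tuning gain and the samples $\hat P(\lambda_k)$.

### B. An Upper Bound on the Margin

When $\rho\ge1$, feedback does not change the sum of the poles. For $p=0$ this gives the elementary bound $\beta_0(\ell)\le|\operatorname{tr}A|/(n+rq)$. The trace alone says nothing once $p\ge1$, since an extra pole can be placed arbitrarily far to the left. We replace it by an $h\times h$ matrix invariant, to which each extra pole contributes a term of rank at most one.

Let $h\geq1$. For a monic complex polynomial $f$ with roots $z_1,\dots,z_N$, expand at infinity

$$\theta_f(s)=\prod_{i=1}^N\frac{s+\bar z_i}{s-z_i}=\sum_{i\ge0}\theta_is^{-i},\qquad \frac{1-\theta_f(s)\bar\theta_f(t)}{s+t}=\sum_{i,i'\ge0}\frac{H_{ii'}}{s^{i+1}t^{i'+1}}. \tag{5}$$

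Here $\bar\theta_f$ has the conjugated coefficients. Let $H_f=(H_{ii'})_{0\le i,i'<h}$, and let $T_f$ be the lower triangular Toeplitz matrix with first column $(1,\theta_1,\dots,\theta_{h-1})^{\mathsf T}$. Write $\pi(z)=(1,z,\dots,z^{h-1})^{\mathsf T}$. The next two lemmas are proved in the Appendix.

**Lemma 1 (Truncated Hermite matrix).** The second expansion in (5) exists, and:

1. $H_{s-z}=-2\operatorname{Re}(z)\,\pi(z)\pi(z)^*$.
2. $T_{fg}=T_fT_g$ and $H_{fg}=H_f+T_fH_gT_f^*$.
3. If $f$ and $g$ are monic of degree $N$ and $\deg(f-g)\le N-2h$, then $H_f=H_g$.

In particular, $\operatorname{rank}H_f\le\deg f$, and $H_f\succeq0$ if all roots of $f$ have nonpositive real part.

**Lemma 2 (Sampling of polynomials).** For complex polynomials $f$ of degree below a fixed bound,

$$\sum_k|f(\lambda_k/\Omega)|^2\gtrsim\ell\,\|f\|^2,$$

where $\|f\|$ is the norm of the coefficient vector.

**Theorem 1 (Upper bound).** Assume (A1)–(A3) and $0\le p<h$. Then, for all sufficiently large $\ell$,

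$$\beta_p(\ell)\lesssim\ell^{-(2(h-p)-1)}.$$

*Proof:* Take a regulator with margin $\beta^\star>0$. Put $\beta=\min\{\beta^\star,\bar\beta\}$, where the constant $\bar\beta\in(0,1]$ is chosen below. Write $a(s)=\det(sI-A)$ and $\det(sI-A_c)=\mu(s)^rc(s)$, so that $\deg c=p$. For any polynomial $f$, let $\tilde f(s)=f(s-\beta)$. This moves its roots to the right by $\beta$.

Since $\hat P\hat K$ vanishes at infinity to order at least $\rho+1\ge2h$, equation (4) gives $\deg(\chi-a\mu^rc)\le\deg\chi-2h$. The shift preserves this inequality, and the roots of $\tilde\chi$ have nonpositive real part. Lemma 1 therefore gives

$$0\preceq T_{\tilde a}^{-1}H_{\tilde\chi}T_{\tilde a}^{-*}=T_{\tilde a}^{-1}H_{\tilde a}T_{\tilde a}^{-*}+H_{\tilde\mu^r}+T_{\tilde\mu^r}H_{\tilde c}T_{\tilde\mu^r}^*. \tag{6}$$

The first term on the right depends only on $A$ and $\beta$, and is continuous in $\beta\in[0,1]$. Its norm is thus at most a constant $c_1$. The third term has rank at most $p$.

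For the second term, list the roots of $\tilde\mu^r$ as $z_1,\dots,z_{rq}$. Each has the form $\lambda_k+\beta$. By Lemma 1,

$$H_{\tilde\mu^r}=-2\beta\sum_{i=1}^{rq}T_{(i)}\pi(z_i)\pi(z_i)^*T_{(i)}^*,\qquad T_{(i)}=\prod_{i'<i}T_{s-z_{i'}}.$$

Let $\Lambda=\operatorname{diag}(1,\Omega,\dots,\Omega^{h-1})$. Because $\theta_{s-z_i}(s)=1+2\beta/(s-z_i)$ and $|z_i|\le2\Omega$, we have

$$\Lambda^{-1}T_{s-z_i}\Lambda=I+\mathcal O(\beta/\Omega).$$

There are $rq=\mathcal O(\Omega)$ factors, so $\Lambda^{-1}T_{(i)}\Lambda=I+\mathcal O(\beta)$. Also $\Lambda^{-1}\pi(\lambda_k+\beta)=\pi(\lambda_k/\Omega)+\mathcal O(\beta)$. Hence

$$\Lambda^{-1}H_{\tilde\mu^r}\Lambda^{-1}=-2r\beta\Big(\sum_k\pi(\lambda_k/\Omega)\pi(\lambda_k/\Omega)^*+\mathcal O(\beta\ell)\Big).$$

By Lemma 2, we can fix $\bar\beta$ and $c_2>0$, independently of $\ell$, so that $H_{\tilde\mu^r}\preceq-c_2\beta\ell\Lambda^2$.

The vectors supported on the last $p+1$ coordinates form a space of dimension $p+1$. This space contains a unit vector $x$ annihilated by the third term of (6). Evaluating (6) at $x$ yields

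$$0\le c_1-c_2\,\beta\,\ell\,\Omega^{2(h-p-1)}.$$

Thus $\beta\lesssim\ell^{-(2(h-p)-1)}$. For large $\ell$ this forces $\beta<\bar\beta$, and so $\beta=\beta^\star$. $\square$

### C. Stability Analysis

A controller with residues $\epsilon R_k$ is known to be stabilizing for small $\epsilon$ if every $\hat P(\lambda_k)R_k$ has its spectrum in the open right half-plane [4], [5]. We need a version of this fact that tracks the dependence on $\ell$. Put

$$a_0=\tfrac12\min\{1,-\alpha(A)\},\qquad\mathbb H=\{s:\operatorname{Re}s\ge-a_0\}.$$

**Lemma 3 (Range of the tuning gain).** For each large $\ell$, let a regulator have transfer matrix $\hat K=\epsilon\hat K_1$ and characteristic polynomial $\mu(s)^r(s+\Omega)^p$. Suppose that

$$\hat P(s)\hat K_1(s)=\sum_k\frac{M_k}{s-\lambda_k}+E(s), \tag{7}$$

and that, for a constant $\delta>0$ and some $W=W(\ell)\ge\log\ell$:

- **(a)** $\|M_k\|\lesssim1$, and $\sigma_{\min}(zI+M_k)\ge\delta$ whenever $\operatorname{Re}z\ge0$;
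- **(b)** $E$ has no poles in $\mathbb H$, and $\|E(s)\|\lesssim W$ there.

Then there is a constant $c_3>0$ such that, for $0<\epsilon\le c_3/W$, the margin is at least $\delta\epsilon/2$ and $\|(I+\hat P\hat K)^{-1}\|_{\mathcal H_\infty}\lesssim1$.

*Proof:* Take $c_3$ small enough that $\delta\epsilon/2\le a_0$. Fix $s$ with $\operatorname{Re}s\ge-\delta\epsilon/2$, and let $\lambda_k$ be a root of $\mu$ nearest to $s$. For $i\ne k$ we have $|s-\lambda_i|\ge|\lambda_i-\lambda_k|/2\gtrsim|i-k|$. Therefore

$$E_k(s)=E(s)+\sum_{i\ne k}\frac{M_i}{s-\lambda_i}\quad\text{satisfies}\quad\|E_k(s)\|\lesssim W+\log\ell\lesssim W.$$

Set $z=(s-\lambda_k)/\epsilon$. Since $\operatorname{Re}z\ge-\delta/2$, condition (a) gives $\sigma_{\min}(zI+M_k)\ge\delta/2$. The matrix

$$Y=z(zI+M_k)^{-1}=I-M_k(zI+M_k)^{-1}$$

is therefore $\mathcal O(1)$. Reducing $c_3$ if necessary, we have $\|\epsilon YE_k(s)\|\le1/2$.

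By (7), $z(I+\hat P\hat K)=(zI+M_k)(I+\epsilon YE_k)$. Equation (4) becomes

$$\chi(s)=\det(sI-A)\,(s+\Omega)^p\Big(\frac{\epsilon\mu(s)}{s-\lambda_k}\Big)^r\det(zI+M_k)\,\det(I+\epsilon YE_k(s)),$$

which also holds at $s=\lambda_k$ by continuity. No factor vanishes, so $\chi(s)\ne0$. This proves the margin. Finally, $(I+\hat P\hat K)^{-1}=(I+\epsilon YE_k)^{-1}Y$ has norm at most $2\|Y\|$. $\square$

### D. Computation of a Scalar Filter

By Lemma 3, it suffices to keep the matrices $-M_k$ uniformly stable while making $E$ small. For $0\le p\le h$, the target size of $E$ is

$$W_p=\begin{cases}\ell^{\,2(h-p)-1},&p<h,\\ \log\ell,&p=h.\end{cases}$$

We first treat a single channel that behaves like $s^{-\rho}$. All extra poles are placed at $-\Omega$.

**Lemma 4 (Scalar filter).** Let $0\le p\le h$. There are a real odd polynomial $\tau$ of degree less than $\rho$ and a real polynomial $b$ of degree less than $p$, both with $\mathcal O(1)$ coefficients, with the following property. Put $\kappa_k=1+\tau(\lambda_k/\Omega)$ and

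$$\varphi(s)=\sum_k\frac{\kappa_k\lambda_k^\rho}{s-\lambda_k}+\Omega^\rho\frac{b(s/\Omega)}{(1+s/\Omega)^p}. \tag{8}$$

Then $\Psi(s)=\varphi(s)-s^\rho\sum_k\kappa_k/(s-\lambda_k)$ has no poles in $\mathbb H$, and

$$|\Psi(s)|\lesssim W_p\,(1+|s|)^\rho,\qquad s\in\mathbb H.$$

Either polynomial may be zero, and $0^0=1$. Note that $\operatorname{Re}\kappa_k=1$, $|\kappa_k|\lesssim1$ and $\kappa_{-k}=\overline{\kappa_k}$.

*Proof:* Write $\zeta=s/\Omega$ and $\zeta_k=\lambda_k/\Omega$. Expanding $(s^\rho-\lambda_k^\rho)/(s-\lambda_k)$ gives $\Psi(s)=\Omega^\rho\psi(\zeta)$, where

$$\psi(\zeta)=\frac{b(\zeta)}{(1+\zeta)^p}-\sum_{i=0}^{\rho-1}\mathsf m_{\rho-1-i}\,\zeta^i,\qquad\mathsf m_i=\frac1\Omega\sum_k\kappa_k\zeta_k^i.$$

Since $\zeta_{-k}=-\zeta_k$, the moments are real and

$$\mathsf m_i=\frac1\Omega\sum_k\zeta_k^i\quad(i\text{ even}),\qquad\mathsf m_i=\frac1\Omega\sum_k\tau(\zeta_k)\zeta_k^i\quad(i\text{ odd}).$$

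The even moments are $\mathcal O(1)$ and do not depend on $\tau$.

Let $t_i(b)$ be the $i$th Taylor coefficient of $b(\zeta)/(1+\zeta)^p$ at zero, and let

$$\mathcal I=\{i:\ 0\le i<2p,\ \rho-1-i\text{ is even}\}.$$

This set has $p$ elements, all at most $\rho-1$ because $p\le h$. We determine $b$, and then $\tau$, from the square linear systems

$$t_i(b)=\mathsf m_{\rho-1-i},\qquad i\in\mathcal I, \tag{9}$$

$$\frac1\Omega\sum_k\tau(\zeta_k)\zeta_k^i=t_{\rho-1-i}(b),\qquad i\text{ odd},\ 0<i<\rho. \tag{10}$$

To see that (9) is nonsingular, suppose $t_i(b)=0$ for all $i\in\mathcal I$. Then

$$\frac{b(\zeta)}{(1+\zeta)^p}-(-1)^\rho\frac{b(-\zeta)}{(1-\zeta)^p}$$

vanishes at zero to order at least $2p$. Its numerator $b(\zeta)(1-\zeta)^p-(-1)^\rho b(-\zeta)(1+\zeta)^p$ has degree less than $2p$, so it is zero. Thus $(1+\zeta)^p$ divides $b$, and $b=0$. The matrix of (9) does not depend on $\ell$, so $\|b\|\lesssim1$.

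Each $\tau(\zeta_k)$ is purely imaginary, so the quadratic form of the system (10) is

$$\frac1\Omega\sum_k\tau(\zeta_k)^2=-\frac1\Omega\sum_k|\tau(\zeta_k)|^2.$$

By Lemma 2 it is negative definite, uniformly in $\ell$. Hence (10) has a unique solution, and $\|\tau\|\lesssim1$.

For $i<\rho$, equations (9) and (10) cancel the coefficient of $\zeta^i$ in $\psi$, unless $i\ge2p$ and $\rho-1-i$ is even. In that case $\rho-1-i\le2(h-p)-2$. It follows that $\psi$ vanishes at zero to order at least $\rho-\nu$, where $\nu=\max\{2(h-p)-1,0\}$.

On $\operatorname{Re}\zeta\ge-1/2$ we have $|\psi(\zeta)|\lesssim(1+|\zeta|)^\rho$. Combining this with the Schwarz lemma on $|\zeta|\le1/2$ gives

$$|\psi(\zeta)|\lesssim|\zeta|^{\rho-\nu}(1+|\zeta|)^\nu.$$

Therefore $|\Psi(s)|\lesssim\Omega^\nu(1+|s|)^\rho$ on $\mathbb H$, and $\Omega^\nu\lesssim W_p$. $\square$

### E. Design Procedure

The design applies the scalar filter along one direction of relative degree $\rho$. A skew-symmetric coupling then passes damping to the other outputs. Its sign alternates between neighbouring frequencies, so that its contributions to $E$ nearly cancel.

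**1) Scalar filter.** Solve (9) and (10), and form $\kappa_k$ and $\varphi$.

**2) Direction.** Let $P_\star=\operatorname{Re}\big(\lambda_\ell^\rho\hat P(\lambda_\ell)\big)$. Take a leading right singular vector $v\in\mathbb R^m$ of $P_\star$, scaled so that $y=P_\star v$ has unit length. Put $y_k=\lambda_k^\rho\hat P(\lambda_k)v$.

**3) Coupling.** Let $U$ be a real orthogonal matrix with first column $y$. Let $J_0$ be the $r\times r$ matrix with $1$ on the superdiagonal, $-1$ on the subdiagonal and zeros elsewhere, and set $J=UJ_0U^{\mathsf T}$. Split $\{1,\dots,\ell\}$ into blocks of consecutive integers, each of length between $\bar\rho+1$ and $2\bar\rho+1$. For $k$ in a block $\mathcal B$, put

$$w_k=\prod_{i\in\mathcal B,\ i\ne k}(\omega_k-\omega_i)^{-1},\qquad M_k^\circ=\kappa_kyy^{\mathsf T}+w_kJ.$$

**4) Low-frequency correction.** For $k\ge1$, let $\delta_k=\min_{\operatorname{Re}z\ge0}\sigma_{\min}(zI+M_k^\circ)$. Call $k$ *regular* if $|\kappa_k|\,\|y_k-y\|\le\delta_k/2$. The index $0$ is not regular. For $0\le k\le\ell$, set

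$$N_k=\begin{cases}w_kJ,&k\text{ regular},\\ I-\kappa_ky_ky^{\mathsf T},&\text{otherwise},\end{cases}\qquad N_{-k}=\overline{N_k}.$$

**5) Tuning.** Use $\hat K=\epsilon\hat K_1$ and tune $\epsilon>0$, where

$$\hat K_1(s)=\varphi(s)\,vy^{\mathsf T}+\sum_k\frac{\hat P(\lambda_k)^\dagger N_k}{s-\lambda_k}. \tag{11}$$

The terms of (11) with poles at the $\lambda_k$ are realized by (2) and (3), with $F(\epsilon)$ linear in $\epsilon$. The last term of (8) is a scalar filter with $p$ states, driven by $y^{\mathsf T}e$. The result is a regulator with $p$ extra states in total, whatever the number of outputs. For $p=0$ it is an SGTR.

**Theorem 2 (Single-gain design).** Assume (A1)–(A3) and $0\le p\le h$. There are constants $c_3,\gamma>0$ such that, for all sufficiently large $\ell$, the procedure is well defined and

$$\alpha(\mathcal A)\le-\gamma\epsilon,\qquad\|(I+\hat P\hat K)^{-1}\|_{\mathcal H_\infty}\lesssim1\qquad\text{for all }0<\epsilon\le c_3/W_p.$$

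In particular, (1) holds for $p<h$, and $\beta_h(\ell)\gtrsim1/\log\ell$.

*Proof:* We have $\lambda_k^\rho\hat P(\lambda_k)=P_\infty+\mathcal O(1/(1+|k|))$, with $P_\infty$ real and nonzero. Hence $P_\star=P_\infty+\mathcal O(1/\ell)$, Step 2 is well defined, and

$$\|v\|\lesssim1,\qquad\|y_k-y\|\lesssim\frac1{1+|k|}\quad(|k|\le\ell). \tag{12}$$

We verify the hypotheses of Lemma 3 with $W=W_p$.

*The decomposition (7).* For $i\in\{0,\rho\}$, the function $s^i\hat P(s)$ is a constant plus $CA^i(sI-A)^{-1}B$. The resolvent identity gives

$$\frac{s^i\hat P(s)}{s-\lambda_k}=\frac{\lambda_k^i\hat P(\lambda_k)}{s-\lambda_k}-CA^i(sI-A)^{-1}(\lambda_kI-A)^{-1}B. \tag{13}$$

Substitute $\varphi=\Psi+s^\rho\sum_k\kappa_k/(s-\lambda_k)$ in (11), apply (13), and use $\hat P(\lambda_k)\hat P(\lambda_k)^\dagger=I$. This gives (7) with $M_k=\kappa_ky_ky^{\mathsf T}+N_k$ and

$$\begin{aligned}E(s)={}&\Psi(s)\hat P(s)vy^{\mathsf T}-CA^\rho(sI-A)^{-1}\sum_k\kappa_k(\lambda_kI-A)^{-1}Bvy^{\mathsf T}\\&-C(sI-A)^{-1}\sum_kX(\lambda_k)N_k,\end{aligned} \tag{14}$$

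where $X(s)=(sI-A)^{-1}B\hat P^{\mathrm R}(s)$.

*Condition (a).* Consider any $M=\kappa yy^{\mathsf T}+wJ$ with $\operatorname{Re}\kappa=1$ and real $w\ne0$. Suppose $(zI+M)x=0$ with $\operatorname{Re}z\ge0$. Taking the real part of $x^*(zI+M)x$ gives

$$\operatorname{Re}(z)\|x\|^2+|y^{\mathsf T}x|^2=0.$$

Thus $y^{\mathsf T}x=0$. The vector $U^{\mathsf T}x$ then has first entry zero and lies in the kernel of $zI+wJ_0$. The rows of this tridiagonal matrix force the other entries to vanish in turn, so $x=0$.

By Lemma 4 and (A2), the triples $(\kappa_k,w_k,U)$ lie in a fixed compact set on which $\operatorname{Re}\kappa=1$ and $w\ne0$. Also $\sigma_{\min}(zI+M)\ge1$ for $|z|\ge\|M\|+1$. Compactness therefore gives $\delta_k\gtrsim1$.

For regular $k$ we have $\|M_k-M_k^\circ\|\le\delta_k/2$. For all other $k\ge0$ we have $M_k=I$. Negative indices follow by conjugation, so (a) holds. Moreover, (12) and $\delta_k\gtrsim1$ show that every $k>k_0$ is regular, for some $k_0$ independent of $\ell$.

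*Condition (b).* No term of (14) has a pole in $\mathbb H$. On $\mathbb H$, the resolvent of $A$ is bounded and $\|\hat P(s)\|\lesssim(1+|s|)^{-\rho}$. The first term is therefore $\mathcal O(W_p)$ by Lemma 4. The second is $\mathcal O(\log\ell)$, because $\|(\lambda_kI-A)^{-1}\|\lesssim1/(1+|k|)$.

For the third term, write $X=X_0+X_1$, where $X_0$ is a matrix polynomial of degree less than $\bar\rho$ and $X_1$ is strictly proper. No $\lambda_k$ is a pole of $X_1$, so $\|X_1(\lambda_k)\|\lesssim1/(1+|k|)$. On each block $\mathcal B$, the sum $\sum_{k\in\mathcal B}w_kX_0(\mathrm j\omega_k)$ is a divided difference of order $|\mathcal B|-1\ge\bar\rho$, and so it is zero. Consequently

$$\sum_{k=1}^\ell w_kX(\lambda_k)J=\sum_{k=1}^\ell w_kX_1(\lambda_k)J=\mathcal O(\log\ell).$$

Replacing $w_kJ$ by $N_k$ and adding the index $0$ affects only terms with $k\le k_0$, which changes the sum by $\mathcal O(1)$. The negative indices contribute the conjugate terms. Hence the third term is $\mathcal O(\log\ell)$, and (b) holds.

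Lemma 3 now gives both estimates. Taking $\epsilon=c_3/W_p$ gives $\beta_p(\ell)\gtrsim1/W_p$, which matches Theorem 1 when $p<h$. $\square$

### F. Decoupling Gains and Proportional Action

We can now assess the gains recommended in [1].

**Proposition 1 (Margin of decoupling gains).** Assume (A1)–(A3) and $\rho\ge1$, and let $\ell$ be sufficiently large.

1. For a suitable $\epsilon$, the decoupling gain with residues $\epsilon\hat P(\lambda_k)^\dagger$ has margin $\gtrsim\ell^{-(2\bar h-1)}$.
2. If $\hat P$ is square and diagonal, every decoupling gain has margin $\lesssim\ell^{-(2\bar h-1)}$.

Thus decoupling gains attain the order of $\beta_0(\ell)$ when $\bar h=h$. On a diagonal plant, the best of them fall short by a factor of order $\ell^{2(\bar h-h)}$.

*Proof:* For the first claim, (13) gives (7) with $M_k=I$ and $E(s)=-C(sI-A)^{-1}\sum_kX(\lambda_k)$. The odd powers in $X_0$ cancel in this sum, and the even powers have degree at most $2\bar h-2$. Lemma 3 therefore applies with $W=\ell^{2\bar h-1}$.

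For the second claim, each residue is a scalar multiple of $\hat P(\lambda_k)^{-1}$, so $\hat K$ is diagonal. Let $a_i$ be the monic reduced denominator of $\hat P_{ii}$. The product of the $a_i$ divides $\det(sI-A)$. By (4), $\chi$ is then divisible by each polynomial $a_i\mu(1+\hat P_{ii}\hat K_{ii})$. This is the characteristic polynomial of a scalar loop with no extra states. Apply Theorem 1 to a channel of relative degree $\bar\rho$. $\square$

Proportional action, one of the extensions proposed in [1], can be treated in the same way. In the range below, it is worth one extra state when $\rho$ is odd and only a constant factor when $\rho$ is even.

**Proposition 2 (Proportional action).** Assume (A1)–(A3), put $h'=\lfloor\rho/2\rfloor$, and let $0\le p<h'$. If Definition 1 is widened to allow $u=-C_c\xi-D_ce$, the best margin is of order $\ell^{-(2(h'-p)-1)}$ as $\ell\to\infty$. A single-gain design from samples attains this order.

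*Proof:* Here $D=0$, so (4) remains valid. Now $\hat P\hat K$ vanishes at infinity to order at least $\rho\ge2h'$, and the proof of Theorem 1 applies with $h'$ in place of $h$. For even $\rho$ we have $h'=h$, and Theorem 2 gives the matching design.

For odd $\rho$, allow $\deg b\le p$ in Lemma 4 and take $\mathcal I=\{0,2,\dots,2p\}$. Suppose $t_i(b)=0$ for all $i\in\mathcal I$. The numerator considered in that proof then has degree at most $2p$ and vanishes to order $2p+2$, so it is zero. Hence $b$ is a constant multiple of $(1+\zeta)^p$, and $t_0(b)=0$ forces $b=0$. Thus (9) is again nonsingular.

The resulting $\psi$ vanishes to order at least $2p+2=\rho-(2(h'-p)-1)$. The rest of the proofs of Lemma 4 and Theorem 2 is unchanged, with $W=\ell^{2(h'-p)-1}$. $\square$

## IV. Application: Two Decoupled Lags

Consider a minimal realization of

$$\hat P(s)=\operatorname{diag}\Big(\frac1{s+1},\ \frac1{(s+1)^3}\Big),\qquad\omega_k=k,\quad\ell\ge2.$$

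Here $\rho=1$ and $\bar\rho=3$, and the gap in Proposition 1 can be bounded without asymptotics. Put $\Sigma=\sum_kk^2=\ell(\ell+1)(2\ell+1)/3$.

*Decoupling gains.* Suppose such a gain has margin $\beta>0$, and let $-\sigma_i+\mathrm j\vartheta_i$ be the poles of the second loop. By (4), their first three power sums equal the open-loop ones:

$$\sum\sigma_i=3,\qquad\sum(\sigma_i^2-\vartheta_i^2)=3-\Sigma,\qquad\sum(3\sigma_i\vartheta_i^2-\sigma_i^3)=-3.$$

Hence $\sum\vartheta_i^2\ge\Sigma-3$ and $3\beta\sum\vartheta_i^2\le\sum\sigma_i^3-3\le24$. It follows that

$$\beta\le\frac8{\Sigma-3}\sim\frac{12}{\ell^3}.$$

*Unrestricted gains.* The $4\ell+6$ closed-loop poles sum to $-4$, so $\beta_0(\ell)\le2/(2\ell+3)$. This value is attained. Write $\hat K=(n_{ii'})/\mu$ with real polynomials $n_{ii'}$ of degree at most $2\ell$, and take $n_{22}=0$. Then

$$\chi=\big((s+1)\mu+n_{11}\big)(s+1)^3\mu-n_{12}n_{21}.$$

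Divide $\big(s+\tfrac2{2\ell+3}\big)^{4\ell+6}$ by $(s+1)^3\mu$. The quotient has the same degree and the same two leading coefficients as $(s+1)\mu$, which determines $n_{11}$. The remainder has degree at most $2\ell+3\le4\ell$. It is therefore a product of two real polynomials of degree at most $2\ell$, which determines $n_{12}$ and $n_{21}$.

For $\ell=20$, decoupling gains give a margin below $0.0014$, while the optimum at the same order is $2/43\approx0.047$. The gain attaining this exact optimum uses the model and has no sensitivity guarantee.

*The single-gain design.* For large $\ell$, Theorem 2 recovers a fixed fraction of the optimum from samples. Here $\kappa_k=1$, and one may take $U=I$, so that

$$M_k^\circ=\begin{bmatrix}1&w_k\\-w_k&0\end{bmatrix}.$$

On each block of four harmonics, $w_k$ takes the values $-\tfrac16,\tfrac12,-\tfrac12,\tfrac16$. At the regular harmonics, the second channel is damped entirely through the first.

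*One extra state.* If the plant is $(s+1)^{-3}$ alone, there is no other channel to use, and $\beta_0(\ell)\asymp\ell^{-3}$. For $p=1$, equations (9) and (10) give

$$\varphi(s)=\sum_k\frac{(1-\lambda_k/\ell)\lambda_k^3}{s-\lambda_k}-\frac{\Sigma}{1+s/\ell}.$$

With this filter in (11), one extra state raises the margin to order $\ell^{-1}$.

## V. Conclusions

For a fixed stable, non-resonant, strictly proper plant and many frequencies with gaps bounded above and below, we have determined the order of the best margin at every controller order below $rq+h$. The architecture of [1] is optimal at minimal order up to a plant-dependent constant, provided that its gain may couple the outputs. Within this range of orders, each added state improves the margin by a factor of order $\ell^2$.

The constants have not been optimized, and the bound $1/\log\ell$ at $p=h$ is not claimed to be sharp. Like [1], the design assumes exact samples, and its cancellations between neighbouring frequencies rely on them. The sensitivity bound concerns the plant output only. The corresponding trade-off under noisy samples, or with a bound on the input sensitivity as well, is not settled here.

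## Appendix: Supplementary Proofs

*Proof of Lemma 1:* Let $\mathcal K_f(s,t)=(1-\theta_f(s)\bar\theta_f(t))/(s+t)$. Direct calculation gives

$$\mathcal K_{s-z}(s,t)=\frac{-2\operatorname{Re}z}{(s-z)(t-\bar z)},\qquad\mathcal K_{fg}(s,t)=\mathcal K_f(s,t)+\theta_f(s)\,\mathcal K_g(s,t)\,\bar\theta_f(t).$$

By induction on the degree, $\mathcal K_f$ has the expansion (5). Comparing coefficients in these identities and in $\theta_{fg}=\theta_f\theta_g$ proves items 1 and 2. The statements on rank and sign follow by adding one root at a time.

For item 3, multiply the second expansion in (5) by $s+t$ and compare coefficients:

$$H_{0i'}=-\bar\theta_{i'+1},\qquad H_{i+1,i'}+H_{i,i'+1}=-\theta_{i+1}\bar\theta_{i'+1}.$$

By induction on $i$, the entry $H_{ii'}$ is determined by $\theta_1,\dots,\theta_{i+i'+1}$. Hence $H_f$ is determined by $\theta_1,\dots,\theta_{2h-1}$. Since

$$\log\theta_f(s)=\sum_{l\ge1}\frac{s^{-l}}{l}\sum_{i=1}^N\big(z_i^l-(-\bar z_i)^l\big),$$

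these coefficients are determined by the first $2h-1$ power sums of the roots. By Newton's identities, those power sums agree for $f$ and $g$. $\square$

*Proof of Lemma 2:* By equivalence of norms in finite dimensions, $\int_{-1}^1|f(\mathrm jx)|^2\,\mathrm dx\gtrsim\|f\|^2$. The integrand has Lipschitz constant $\mathcal O(\|f\|^2)$ on $[-1,1]$. By (A2), the points $\omega_k/\Omega$ partition this interval with mesh $\mathcal O(1/\ell)$. Comparison with a Riemann sum gives

$$\|f\|^2\lesssim\frac1\ell\sum_k|f(\lambda_k/\Omega)|^2+\frac{\|f\|^2}\ell.$$

For large $\ell$, the last term is absorbed into the left side. $\square$
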